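# When the Prolongation Flow of Relaxation-Based Algebraic Multigrid Reaches Optimal Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moussa and Kahl derived a nonlinear flow of prolongation operators from the memory terms of relaxation and predicted that it converges to optimal interpolation. We prove this prediction, from almost every start and for every memory length, when the relaxation is self-adjoint with spectrum in $[0,1)$ and the dual operators are orthogonal. For such relaxations we also prove two rates that need no spectral gap. First, for a fixed compatible-relaxation rate, memory logarithmic in the inverse overlap with the optimal space gives a dimension-free rate, also with stationary duals. Second, with orthogonal duals and one small random perturbation of the start, a memory length depending only on the compatible-relaxation rate reaches any fixed accuracy, with high probability, in a nearly linear number of steps. Three counterexamples of order four show that the logarithmic memory is necessary for the deterministic result, that stationary duals can diverge on an open set of positive definite problems, and that the prediction fails for nonsymmetric relaxation.

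**Key words.** algebraic multigrid, optimal interpolation, compatible relaxation, memory effects, subspace iteration, shadowing

**AMS subject classifications.** 65F10, 65F15, 65N55

## 1. Introduction

The convergence of an algebraic multigrid (AMG) method depends on how well its coarse space complements its relaxation. For a given number of coarse variables, the best coarse space is spanned by the eigenvectors that relaxation damps most slowly [2, 3]. Corresponding results exist for nonsymmetric problems [4, 5]. They identify the target of an AMG setup, but do not show that a particular setup process finds it.

Consider a system $Ax=b$ of order $n$ and a relaxation with error propagator $T=I-\widehat A$, where $\widehat A=MA$. Let $P\in\mathbb C^{n\times n_c}$ and $Q\in\mathbb C^{n\times n_f}$ be complementary bases, and let their duals $P^\dagger,Q^\dagger$ be the block rows of $[P\ Q]^{-1}$. By summing the memory terms that arise when fine variables are eliminated from relaxation, Moussa and Kahl [1] obtain the flow

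$$
P_{\tau+1}=P_\tau+Q_\tau\sum_{\ell=0}^{k-1}(Q_\tau^\dagger TQ_\tau)^\ell\,Q_\tau^\dagger TP_\tau. \tag{1.1}
$$

We call $k$ the *memory length*. Two choices of dual appear in [1]:

- *Orthogonal duals:* $P_\tau^\dagger=(P_\tau^HP_\tau)^{-1}P_\tau^H$.
- *Stationary duals:* $P_\tau^\dagger=P_0^\dagger$ and $Q_\tau=Q_0$. Unless stated otherwise, $P_0^\dagger$ is the orthogonal dual of $P_0$, as for the canonical coarse-fine splitting.

Moussa and Kahl relate the fixed points of (1.1) to invariant subspaces and observe an energy decrease in the Hermitian case with $k=\infty$. They argue that the flow should converge to optimal interpolation, but leave this unproved. Since every invariant subspace is a fixed point, energy decrease alone cannot identify the limit.

Our positive results assume

$$
\widehat A=\widehat A^H,\quad\text{with eigenvalues }0<\mu_1\le\dots\le\mu_n\le1. \tag{H}
$$

This covers Hermitian positive definite $A$ and $M$ with $A\preceq M^{-1}$, in coordinates orthonormal for $M^{-1}$. Under (H) we prove the following.

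1. With orthogonal duals and any $k$, the two-grid convergence factor decreases to its optimal value from almost every start.
2. Suppose the start has compatible-relaxation rate $1-a$ and overlap $\gamma>0$ with the optimal space. Then memory of order $a^{-1}\log(2/(a\gamma))$ suffices with either dual. Accuracy $\varepsilon$ is reached in $O(\varepsilon^{-1}\log(2/(\varepsilon\gamma\mu_1)))$ steps.
3. With orthogonal duals and a randomly perturbed start, $O(n)$ steps up to logarithmic factors reach any fixed accuracy with high probability. Here $k$ is fixed, and is either $1$ or above a threshold depending only on $a$.

The closest earlier results concern eigenvalue solvers. Convergence estimates for block preconditioned inverse iteration [8, 9] identify the limit when the starting subspace is already sufficiently good. Rates without a gap are known for linear subspace iteration [10], whereas the perturbation analysis of [11] requires errors that are small relative to a gap. For $k=1$, the flow with orthogonal duals is gradient descent on a Grassmann manifold. The global linear rate proved for such a method in [12] uses a step size that shrinks with the initial overlap, while (1.1) has a fixed step size. Gradient descent almost surely avoids strict saddles [14], but in general can need exponential time to pass them [15]. Repeated injection of noise prevents this [16]. In our third result only the start is random.

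In Section 2 we rewrite the flow as a shifted power iteration on the fine space and derive its monotonicity properties. Section 3 proves the three convergence theorems. Section 4 gives the counterexamples.

## 2. Reduction of the Flow

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A subscript $+$ denotes the next iterate.

### 2.1. Fine-Space Form

Define

$$
\psi(x)=\sum_{\ell=0}^{k-1}(1-x)^\ell,\qquad
s(x)=\frac1{\psi(x)}-x=\frac{(1-x)^k}{\psi(x)}.
$$

On $[0,1]$, the function $\psi$ is nonincreasing with $1\le\psi\le k$. The product $x\psi(x)=1-(1-x)^k$ is increasing, and $s$ is nonnegative and strictly decreasing. Moreover,

$$
|s|,\ |s'|\le k(1-a)^{k-1}\quad\text{on }[a,1]. \tag{2.1}
$$

With $C=P^\dagger\widehat AP$ and $D=Q^\dagger\widehat AQ$, the flow reads $P_+=P-Q\psi(D)Q^\dagger\widehat AP$. This matrix is annihilated by

$$
Q^\dagger+\psi(D)Q^\dagger\widehat APP^\dagger
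=\psi(D)\bigl(Q^\dagger\widehat A+s(D)Q^\dagger\bigr), \tag{2.2}
$$

where the right side requires $\psi(D)$ to be invertible. Thus the fine variables undergo a power step with the matrix-valued shift $s(D)$. If the shift vanishes, the coarse space undergoes inverse subspace iteration.

We will also use (2.2) in coordinates. Suppose $\widehat A=\operatorname{diag}(\Lambda_1,\Lambda_2)$ is Hermitian. Let $\operatorname{range}(P)^\perp$ and $\operatorname{range}(Q)$ be spanned by

$$
G=\begin{bmatrix}Y\\I\end{bmatrix},\qquad G'=\begin{bmatrix}Y'\\I\end{bmatrix},
$$

respectively. Then $Y'=Y$ for orthogonal duals and $Y'=Y_0$ for stationary duals. Taking adjoints in (2.2) gives

$$
Y_+\bigl(\Lambda_2+s(\widetilde D)\bigr)=\Lambda_1Y+Ys(\widetilde D),\qquad
\widetilde D=(G'^HG)^{-1}G'^H\widehat AG. \tag{2.3}
$$

Finally, for general $\widehat A$, perturb an invariant coarse space to $P+QZ$. To first order,

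$$
Z_+=Z-\psi(D)(DZ-ZC).
$$

Variation of the duals contributes nothing, because it multiplies a vanishing residual. The eigenvalues of this linearization are

$$
m(\mu,\nu)=1+(\mu-\nu)\psi(\nu),\qquad \mu\in\operatorname{spec}C,\quad\nu\in\operatorname{spec}D. \tag{2.4}
$$

Under (H) they are positive, and $m(\mu,\nu)\ge1+\mu-\nu$ when $\mu>\nu$.

### 2.2. Monotonicity

Assume (H) until the end of Section 3. For a given coarse space, choose $[P\ Q]$ unitary and put

$$
B=P^H\widehat AQ,\qquad \Pi=QQ^H,\qquad
a(P)=\lambda_{\min}(Q^H\widehat AQ),\qquad K(P)=\lambda_{\max}(Q^H\widehat A^{-1}Q).
$$

The compatible-relaxation rate [7] is $\|\Pi T\Pi\|=1-a(P)$. The two-grid propagator $(I-P(P^H\widehat AP)^{-1}P^H\widehat A)T$ has spectral radius

$$
\varrho(P)=1-1/K(P).
$$

This is the identity of [6]. It follows by maximizing $x^H\widehat ATx/x^H\widehat Ax$ over $x\in\widehat A^{-1}\operatorname{range}(Q)$.

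Write $\mu_*=\mu_{n_c+1}$. Then $1/K(P)\le a(P)\le\mu_*$. Equality holds for an *optimal* coarse space, meaning one spanned by eigenvectors for $\mu_1,\dots,\mu_{n_c}$.

**Lemma 2.1.** *With orthogonal duals and any $k\ge1$:*

1. $a_{\tau+1}\ge a_\tau$.
2. $K_{\tau+1}\le K_\tau$, *and* $K_{\tau+j}\le a_\tau^{-1}+(1-a_\tau)^{2kj}\mu_1^{-1}$.
3. $\operatorname{tr}C_{\tau+1}\le\operatorname{tr}C_\tau-\|B_\tau\|_F^2$, *and* $\|\Pi_{\tau+1}-\Pi_\tau\|_F\le\sqrt2\,k\|B_\tau\|_F$.

*Proof.* Put $S=s(D)$ and $E=D+S=\psi(D)^{-1}$. By (2.2), the new fine space consists of the vectors

$$
x=(\widehat AQ+QS)y=QEy+PBy.
$$

Let $\alpha=x^H\widehat AQy=y^HEDy+\|By\|^2$. The monotonicity of $\psi(t)$ and of $t\psi(t)\le1$ gives

$$
\alpha\ge y^HDy/\psi(a),\qquad \alpha\ge a\psi(a)\|x\|^2.
$$

By Cauchy–Schwarz, $x^H\widehat Ax\ge\alpha^2/(y^HDy)\ge a\|x\|^2$. This proves part 1.

With $\Theta=(I-D)^{2k}$,

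$$
x^H\widehat A^{-1}x\le y^H(D+2S+KS^2)y
=(Ey)^H\bigl((I-\Theta)D^{-1}+K\Theta\bigr)Ey.
$$

Since $\|Ey\|\le\|x\|$ and $D^{-1}\preceq KI$, we obtain $K_+\le K$. For any $0<a'\le a$, the same inequality gives

$$
K_+-1/a'\le(1-a')^{2k}\max(K-1/a',0).
$$

Iterating with $a'=a_\tau$ proves part 2.

Finally, $P_+=P-Q\psi(D)B^H$ satisfies $P_+^HP_+\succeq I$ and $P_+^H\widehat AP_+\preceq C-BB^H$. This gives the trace bound. The step bound follows because $\operatorname{range}(P_+)$ is a graph over $\operatorname{range}(P)$ whose slope has Frobenius norm at most $k\|B\|_F$. ∎

## 3. Convergence to Optimal Interpolation

### 3.1. Arbitrary Memory

Lemma 2.1 allows us to apply the standard arguments for analytic descent methods [13, 14].

**Theorem 3.1.** *Assume (H), and use orthogonal duals with any $k\ge1$. From every start, $\operatorname{range}(P_\tau)$ converges to an invariant subspace. For almost every starting subspace the limit is optimal, and $\varrho(P_\tau)\downarrow1-\mu_*$.*

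*Proof.* The energy $f=\operatorname{tr}C$ is real analytic on the Grassmann manifold, with gradient norm proportional to $\|B\|_F$. Let $f_\infty=\lim f_\tau$. Near an accumulation point, the Łojasiewicz inequality gives $\|B\|_F\ge c(f-f_\infty)^\vartheta$ for some $c>0$ and $0<\vartheta<1$. By Lemma 2.1, each step there has length at most a constant times

$$
(f_\tau-f_\infty)^{1-\vartheta}-(f_{\tau+1}-f_\infty)^{1-\vartheta}.
$$

The orbit therefore eventually stays near that point and has finite length. Its limit satisfies $B=0$.

The update is real analytic, and by (2.4) its Jacobian is nonzero at fixed points. Its critical set is therefore null, so preimages of null sets are null.

A nonoptimal fixed point has a multiplier greater than one. By the center-stable manifold theorem [19, Theorem III.7], points whose forward orbits stay sufficiently close to it lie in a submanifold of positive codimension. Cover the nonoptimal fixed points by countably many such neighborhoods. All starts converging to them lie in countably many iterated preimages of these null sets. ∎

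### 3.2. Logarithmic Memory

Let $V_c$ be an orthonormal basis of an optimal coarse space. For an orthonormal start $P_0$, define its *overlap* by $\gamma=\sigma_{\min}(V_c^HP_0)$.

**Theorem 3.2.** *There is an absolute constant $c_0$ with the following property. Assume (H), let $a=a(P_0)$ and $\gamma>0$, and suppose*

$$
k\ge\frac{c_0}{a}\log\frac2{a\gamma}.
$$

*With either orthogonal or stationary duals, for every $\tau\ge0$ and $0<\varepsilon<1$,*

$$
K(P_\tau)\le\frac1{(1-\varepsilon)\mu_*}+\frac{4e^{-\varepsilon\tau/2}}{\gamma^2\mu_1}. \tag{3.1}
$$

*If $\mu_{n_c}<\mu_*$, the coarse spaces converge geometrically to $\operatorname{range}(V_c)$.*

The deviation from a linear iteration will turn out to be a product of two factors, each of order $1/\tau$. It is therefore summable even without a gap.

*Proof.* Put $\Gamma=1/\gamma$ and $s_*=s(\mu_*)$. The condition on $k$ gives $s_*\le a\le\mu_*$. Use (2.3) with $\Lambda_1=\operatorname{diag}(\mu_1,\dots,\mu_{n_c})$. By the CS decomposition, $\|G_0\|=\Gamma$. Existence of the later $Y_\tau$ will be part of the induction.

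*Step 1: the linear part.* Define the positive diagonal contractions

$$
F_1=\frac{\Lambda_1+s_*}{\mu_*+s_*},\qquad
F_2=(\mu_*+s_*)(\Lambda_2+s_*)^{-1}.
$$

Let $s_1(z)=(s(z)-s_*)/(z-\mu_*)$ and $\Xi=s_1(\widetilde D)(G'^HG)^{-1}$. Then

$$
\mathcal E:=\frac{s(\widetilde D)-s_*}{\mu_*+s_*}F_2
=\Xi\bigl[(I-F_2)-Y'^H(I-F_1)YF_2\bigr], \tag{3.2}
$$

and (2.3) becomes

$$
Y_+=F_1YF_2+(Y-F_1YF_2)(I+\mathcal E)^{-1}\mathcal E. \tag{3.3}
$$

Write $\bar Y_\tau=F_1^\tau Y_0F_2^\tau$ for the linear evolution, and $\bar G_\tau$ for its graph matrix.

*Step 2: a bound on $\Xi$.* Put $\zeta=a^2/(48\Gamma^3)$. We claim that $\|Y_\tau-\bar Y_\tau\|\le\zeta$ implies

$$
\|\Xi_\tau\|\le\eta:=(2\Gamma/a)^{c}(1-a/2)^k \tag{3.4}
$$

for an absolute constant $c$.

Let $\mathcal C$ be the contour at distance $a/2$ from $[a,1]$. On $\mathcal C$ we have $|s_1|\le16a^{-2}(1-a/2)^k$. Also,

$$
(\widetilde D-z)^{-1}=R(z)^{-1}G'^HG,\qquad R(z)=G'^H(\widehat A-z)G.
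$$

By Cauchy's formula, it suffices to show that $\mathcal C$ encloses the spectrum of $\widetilde D$, and that $R(z)^{-1}$ on $\mathcal C$ and $(G'^HG)^{-1}$ are polynomially bounded in $\Gamma/a$. For orthogonal duals this follows from Lemma 2.1 and $G^HG\succeq I$.

For stationary duals, first take $Y=\bar Y_\tau$. Then

$$
R(z)=\Lambda_2-z+J(z)F_2^\tau,\qquad J(z)=Y_0^H(\Lambda_1-z)F_1^\tau Y_0,
$$

and

$$
F_2^{\tau/2}R(z)=\bar G_{\tau/2}^H(\widehat A-z)\bar G_{\tau/2}\,F_2^{\tau/2}.
$$

The range of $\bar G_{\tau/2}$ is $(\widehat A+s_*)^{\tau/2}\operatorname{range}(G_0)$. Multiplication by a positive increasing function of $\widehat A$ cannot decrease a Rayleigh quotient. Hence the Ritz values on this range lie in $[a,1]$, and $R(z)$ is invertible off that interval.

If $R(z)x=b$ with $z\in\mathcal C$, the last identity gives $\|F_2^{\tau/2}x\|\le2\|b\|/a$. Substituting this into $x=(\Lambda_2-z)^{-1}(b-J(z)F_2^\tau x)$ yields

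$$
\|R(z)^{-1}\|\le10\Gamma^2/a^2.
$$

The same argument gives $\|(G_0^H\bar G_\tau)^{-1}\|\le2\Gamma^2$. By a Neumann series, both bounds at most double along the segment from $\bar Y_\tau$ to $Y_\tau$. In particular, no eigenvalue crosses $\mathcal C$. This proves (3.4).

*Step 3: summation.* Put

$$
\Omega=2(I+F_1)^{-1},\qquad \widehat F=\Omega F_1,\qquad \widehat Y_\tau=\Omega^\tau Y_\tau.
$$

Then $I\preceq\Omega\preceq2I$, $0\preceq\widehat F\preceq I$, and $I-F_1\preceq2(I-\widehat F)$. We prove by induction that

$$
\|\widehat Y_\tau-\widehat F^\tau Y_0F_2^\tau\|\le\zeta,\qquad
b_\tau:=\|(I-F_1)\widehat Y_\tau\|+\|\widehat Y_\tau(I-F_2)\|\le\frac{4\Gamma}{\tau+1}. \tag{3.5}
$$

Assume these bounds at all times $i<\tau$. Then (3.4) applies, $\|Y_i\|\le2\Gamma$, and $\|\mathcal E_i\|\le1/2$ if $c_0$ is large. With $j=\tau-1-i$, equation (3.3) gives

$$
\widehat Y_\tau=\widehat F^\tau Y_0F_2^\tau+
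\sum_{i<\tau}\widehat F^j\Omega(\widehat Y_i-F_1\widehat Y_iF_2)(I+\mathcal E_i)^{-1}\mathcal E_iF_2^j.
$$

For $0\le x\le1$ we have $x^j(1-x)\le(j+1)^{-1}$ and $x^j(1-x)^2\le4(j+1)^{-2}$. By (3.2), the $i$th summand therefore has norm at most

$$
\frac{O(\eta\Gamma^3)}{i+1}\left(\frac1{i+1}+\frac1{j+1}\right).
$$

Multiplying it by $I-F_1$ on the left, or by $I-F_2$ on the right, gains a further factor $O(1/(j+1))$.

Since $(i+1)+(j+1)=\tau+1$, the sum has norm $O(\eta\Gamma^3)$ and contributes $O(\eta\Gamma^3)/(\tau+1)$ to $b_\tau$. The leading term contributes at most $3\Gamma/(\tau+1)$. For large $c_0$, this closes the induction.

Thus $\|\Omega^\tau Y_\tau\|\le2\Gamma$. On rows with $\mu_i\le(1-\varepsilon)\mu_*$, the entries of $\Omega^{-1}$ are at most $1-\varepsilon/4$. Every unit vector orthogonal to $\operatorname{range}(P_\tau)$ therefore has a component of norm at most $2\Gamma e^{-\varepsilon\tau/4}$ in these eigenvectors. This proves (3.1) and the final assertion. ∎

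For real problems, the overlap can be supplied by a Gaussian perturbation of $P_0$. By the smallest singular value estimate of [20], a perturbation of size inverse polynomial in $n/a$ makes $\gamma$ at least inverse polynomial in $n/a$, with probability $1-O(1/n)$. It can be taken small enough to retain $a(P_0)\ge a/2$. Memory $O(a^{-1}\log(n/a))$ then suffices.

### 3.3. Fixed Memory

We now remove the dependence of the memory on $n$, at the price of more steps.

Let $\mathbb H$ be the real space of Hermitian matrices, with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^HY$. For $x\in\mathbb H$ within distance $1/4$ of an orthogonal projector of rank $n_f$, let $\pi(x)$ be the nearest such projector. It is the spectral projector of $x$ for eigenvalues above $1/2$.

**Theorem 3.3.** *Assume (H), and use orthogonal duals. Let $\bar P$ satisfy $a(\bar P)\ge2a>0$, and let $\bar\Pi$ be its fine-space projector. Suppose*

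$$
k=1\qquad\text{or}\qquad k(1-a)^{k-1}\le a^2/50. \tag{3.6}
$$

*Draw $x_0$ uniformly from the Frobenius ball in $\mathbb H$ of radius $0<\sigma\le a/4$ about $\bar\Pi$, and start from $\Pi_0=\pi(x_0)$. For $0<\varepsilon,\delta<1$, with probability at least $1-\delta$,*

$$
\varrho(P_\tau)\le1-\mu_*+\varepsilon
\quad\text{for all}\quad
\tau\ge(2k)^{c}\,\frac n{\varepsilon^4}\log^4\frac{nk}{\varepsilon\sigma\delta\mu_1},
$$

*where $c$ is an absolute constant.*

Since $\|\Pi_0-\bar\Pi\|\le2\sigma$, Lemma 2.1 gives $a_\tau\ge a$ throughout.

Let $\Phi$ denote the update of $\Pi$, extended to the above neighborhood by composition with $\pi$. Explicitly,

$$
\Phi(\Pi)=(\Pi+X)(I+X^HX)^{-1}(\Pi+X)^H,\qquad
X=(I-\Pi)\widehat A\Pi\,\psi(\Pi\widehat A\Pi).
$$

Below, $c_k$ denotes bounds of the form $(2k)^{O(1)}$. By this formula and the contour integral for $\pi$, the first two derivatives of $\Phi$ with respect to $x$ and $\widehat A$ are bounded by $c_k$ in the Frobenius metric.

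We will show that a small disturbance at any later time can be absorbed into an almost volume-preserving change of the start. The key is an indefinite quadratic form that is monotone under the adjoint linearization. Such forms, and their relation to shadowing, are classical in dynamical systems [17, 18].

Represent a tangent or cotangent vector at $\Pi$ by its block $w=(I-\Pi)w\Pi$. Define

$$
\operatorname{ad}w=\widehat Aw-w\widehat A,\qquad q(w)=\langle w,\operatorname{ad}w\rangle.
$$

The operator $\operatorname{ad}$ is self-adjoint and has norm at most one.

**Lemma 3.4.** *Assume (3.6) and $D\succeq aI$. If $w=\Phi'(\Pi)^*w_+$, then*

$$
q(w)-q(w_+)\ge\beta\bigl(\|w-w_+\|_F^2+\|\operatorname{ad}w\|_F^2\bigr),
$$

*where $\beta\le1$ is a positive absolute constant times $a$.*

*Proof.* Put $S=s(D)$ and $\widetilde Q=\widehat AQ+QS$. Write $w_+=N\widetilde Q^H$, where $\widetilde Q^HN=0$, and let $N_f=Q^HN$.

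Let $\mathcal D$ be the Fréchet derivative of $s$ at $D$. In an eigenbasis of $D$ it multiplies entries by divided differences of $s$, so it is self-adjoint. A variation $\dot Q=PZ$ gives

$$
\dot{\widetilde Q}=\widehat APZ+PZS+Q\,\mathcal D[B^HZ+Z^HB].
$$

The pairing of $w_+$ with the resulting tangent vector is $\langle N,\dot{\widetilde Q}\rangle$. With $U=\mathcal D[N_f]$, it follows that

$$
w=P\bigl[P^H(\widehat AN+NS)+B(U+U^H)\bigr]Q^H. \tag{3.7}
$$

*The second case of (3.6).* Put $\theta=k(1-a)^{k-1}$, $u=NQ^H$, $v=NSQ^H$, and $y=\operatorname{ad}u$. Since $Q^H\widehat AN=-SN_f$,

$$
w_+=u\widehat A+v,\qquad w=\widehat Au+v+R,
$$

where

$$
R=PB(U+U^H)Q^H+Q(SN_f-N_fS)Q^H.
$$

The identity $Q^HyQ=-SN_f-N_fD$ gives $\|N_f\|_F\le\|y\|_F/a$. By (2.1) and $\|B\|\le1/2$,

$$
\|R\|_F\le2\theta\|y\|_F/a.
$$

Next,

$$
\operatorname{ad}v=yQSQ^H-NSB^HP^H,\qquad yP=-NB^H,\qquad yQ=\widehat AN-ND.
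$$

Extend $s$ from $[a,1]$ by a constant below $a$. Working in eigenbases gives $\|NS-s(\widehat A)N\|_F\le\theta\|yQ\|_F$. Hence $\|\operatorname{ad}v\|_F\le3\theta\|y\|_F$.

Self-adjointness of $\operatorname{ad}$ yields

$$
q(\widehat Au+v)-q(w_+)=\langle y,\widehat Ay+y\widehat A\rangle+2\langle y,\operatorname{ad}v\rangle. \tag{3.8}
$$

The first term on the right is at least $\frac a2\|y\|_F^2$. To see this, use an eigenbasis of $\widehat A$. For each row $i$ we need

$$
\sum_j(\mu_j-\mu_i)^2(\mu_j+\mu_i-a/2)|u_{ij}|^2\ge0.
$$

This is immediate if $\mu_i\ge a/2$. Otherwise, the coefficient of $|u_{ij}|^2$ is at least $\max(\mu_j-a/2,0)^3-(a/2)^3$. Since $u=u\Pi$, the mean of $\mu_j$ with weights $|u_{ij}|^2$ is at least $a$. Jensen's inequality proves the claim.

Adding $R$ changes (3.8) by at most $2(1+3\theta)\|R\|_F\|y\|_F+\|R\|_F^2$. As $\theta\le a^2/50$, we conclude that

$$
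q(w)-q(w_+)\ge\tfrac a4\|y\|_F^2.
$$

Both $\|w-w_+\|_F$ and $\|\operatorname{ad}w\|_F$ are at most $2\|y\|_F$.

*The case $k=1$.* Write $N=(P-QB^H)V$, and put

$$
\mathcal HV=CV-VD,\qquad h=\mathcal HV,\qquad \chi=BV^HB.
$$

The operator $\mathcal H$ is self-adjoint with norm at most one. Equation (3.7) becomes $w=P(V+h+\chi)Q^H$. Since $2+t-\frac12(1+t)^2\ge1$ on $[-1,1]$,

$$
\begin{aligned}
q(w)&=\langle V,h\rangle+\langle h,(2+\mathcal H)h\rangle
+2\langle\chi,(1+\mathcal H)h\rangle+\langle\chi,\mathcal H\chi\rangle\\
&\ge\langle V,h\rangle+\|h\|_F^2-3\|\chi\|_F^2.
\end{aligned}
$$

On the other hand, $w_+=(P-QB^H)V(Q+PB)^H$, and

$$
(P-QB^H)^H\widehat A(P-QB^H)\preceq C-BB^H,\qquad
(Q+PB)^H\widehat A(Q+PB)\succeq D+2B^HB.
$$

Expanding, and using $C\preceq I$ and $D\succeq0$, gives

$$
q(w_+)\le\langle V,h\rangle-\|B^HV\|_F^2-\|VB^H\|_F^2-3\|\chi\|_F^2.
$$

Therefore

$$
q(w)-q(w_+)\ge\nu^2:=\|h\|_F^2+\|B^HV\|_F^2+\|VB^H\|_F^2=\|\operatorname{ad}(PVQ^H)\|_F^2.
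$$

Both $w$ and $w_+$ differ from $PVQ^H$ by $O(\nu)$, which proves the lemma. ∎

**Lemma 3.5.** *Under the assumptions of Theorem 3.3, fix $1\le t\le\tau$ and $\xi\in\mathbb H$ with*

$$
\|\xi\|_F\le\kappa\le a^2/(c_kn^2\tau^3).
$$

*There is an injective smooth map $x_0\mapsto x_0'$ on the starting ball, with Jacobian at least $1/2$, having the following property. The orbit of $x_0'$, with $\xi$ added at time $t$, stays within $O(\kappa\tau/a)$ of the undisturbed orbit of $x_0$ at times $0,\dots,\tau$.*

*Proof.* For a sequence $\mathbf x=(x_0,\dots,x_\tau)$, consider its defects $x_{j+1}-\Phi(x_j)$. Let $\mathcal L(\mathbf x)$ be the derivative of this defect map. We first show that along true orbits it has a right inverse of norm $O(\tau/a)$.

Take cotangent vectors $w_1,\dots,w_\tau$ along $(\Pi_j)$, and put $w_0=w_{\tau+1}=0$. Define

$$
w_j'=\Phi'(\Pi_j)^*w_{j+1},\qquad f_j=w_j-w_j'.
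$$

By Lemma 3.4 and completion of a square,

$$
q(w_j)-q(w_{j+1})\ge\beta\|w_j'-w_{j+1}\|_F^2-(1+\beta^{-1})\|f_j\|_F^2.
$$

The left sides sum to zero. Hence

$$
\sum_j\|w_j-w_{j+1}\|_F^2\le9\beta^{-2}\sum_j\|f_j\|_F^2,
\qquad
\sum_j\|w_j\|_F^2\le9\tau^2\beta^{-2}\sum_j\|f_j\|_F^2.
$$

This lower bound on the adjoint gives the required right inverse for tangential defects. A normal defect is matched directly by the normal component of $x_{j+1}$, which the next derivative of $\Phi$ annihilates. At time zero, $\pi'(x_0)$ maps onto the tangent space with a right inverse of norm at most two.

The bound persists within distance $a/(c_k\tau)$ of true orbits. Let $\boldsymbol\xi$ be the defect sequence with the single entry $\xi$ at time $t$. On this neighborhood, the vector field

$$
\mathbf v=\mathcal L^*(\mathcal L\mathcal L^*)^{-1}\boldsymbol\xi
$$

has norm $O(\kappa\tau/a)$, and its derivative has norm at most $c_k\kappa\tau^2/a^2$. The sequence space has dimension $(\tau+1)n^2$. Our restriction on $\kappa$ therefore ensures that the time-one flow of $\mathbf v$ exists near true orbits and has Jacobian at least $1/2$.

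This flow translates the defects by exactly $\boldsymbol\xi$. The change of variables from $\mathbf x$ to $x_0$ and the defects is triangular with determinant one. Consequently, the induced map on starting points is injective and has the same Jacobian as the flow. ∎

*Proof of Theorem 3.3.* We first bound the time needed to reach $a_\tau\ge\mu_*-\varepsilon$. Choose

$$
L=\Bigl\lceil\frac{c}{\varepsilon}\log\frac{nk}{\varepsilon\sigma\delta}\Bigr\rceil,\quad
r=\frac1{c_kL},\quad
p=\Bigl\lceil\frac{2k^2Ln}{r^2}\Bigr\rceil,\quad
\tau=(p+1)L,\quad
\kappa=\frac{a^2\sigma\delta r}{c_kn^2\tau^3},
$$

with sufficiently large constants. Then $\tau\le c_knL^4$.

Call an orbit *stalled at $t$* if

$$
a_t<\mu_*-\varepsilon,\qquad \|B_t\|_F\le r,\qquad
\|\Pi_{t+j}-\Pi_t\|_F\le r\quad(0\le j\le L).
$$

Lemma 2.1 gives $\sum_j\|B_j\|_F^2\le n$. One of the $p$ windows starting at $L,2L,\dots,pL$ contributes at most $n/p$ to this sum. The total movement in that window is at most $k\sqrt{2Ln/p}\le r$. Thus an orbit with $a_\tau<\mu_*-\varepsilon$ is stalled at one of these times.

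Fix such a time $t$, and draw an auxiliary $\xi$ uniformly from the ball of radius $\kappa$ in $\mathbb H$. Let $\mathcal G$ be the event

$$
a_t\le\mu_*-\varepsilon+2r,\qquad \|B_t\|_F\le3r,\qquad
\|\Phi^j(\Pi_t+\xi)-\Pi_t\|_F\le3r\quad(0\le j\le L).
$$

For each $\xi$, Lemma 3.5 sends stalled starts to starts satisfying these conditions. The image stays in the starting ball, unless the original start lies in a boundary shell of width $O(\kappa\tau/a)$. That shell has probability at most $\delta/(2p)$. Hence

$$
\Pr(\text{stalled at }t)\le2\Pr(\mathcal G)+\delta/(2p). \tag{3.9}
$$

We bound $\Pr(\mathcal G)$ by the two-orbit argument of [16]. Condition on a $\Pi_t$ satisfying the first two requirements. The eigenvalues of $C_t\oplus D_t$ are within $3r$ of those of $\widehat A$, so at least $n_f$ of them are at least $\mu_*-3r$. The block $D_t$ cannot supply all of these. Therefore

$$
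\lambda_{\max}(C_t)-a_t\ge\varepsilon-5r\ge\varepsilon/2.
$$

Let $\mathcal S$ be the derivative of $\Phi$ at $\Pi_t$ with $B_t$ replaced by zero. It acts by $Z\mapsto Z+(C_tZ-ZD_t)\psi(D_t)$ on tangent directions and vanishes on normal directions. It is self-adjoint and positive semidefinite, with largest eigenvalue $\lambda\ge1+\varepsilon/2$. Within distance $3r$ of $\Pi_t$, our choice of $r$ gives $\|\Phi'-\mathcal S\|\le1/(3L)$.

Suppose two disturbances satisfying $\mathcal G$ differ by a distance $d$ along a fixed top eigenvector of $\mathcal S$. After $L$ steps their orbits are separated by at least

$$
\bigl(2-(1+1/(3L))^L\bigr)\lambda^Ld\ge\tfrac12\lambda^Ld.
$$

Thus $d\le12r\lambda^{-L}$. Integrating over parallel lines in the $n^2$-dimensional ball gives

$$
\Pr(\mathcal G)\le\frac{12rn}{\kappa}(1+\varepsilon/2)^{-L}\le\frac\delta{4p}.
$$

The last inequality holds because $p$ and $1/\kappa$ are polynomial in $n,k,L,1/\sigma,1/\delta$. Summing (3.9) shows that $a_\tau\ge\mu_*-\varepsilon$ with probability at least $1-\delta$.

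Finally, apply this result with $\varepsilon/2$. If $\mu_*\le\varepsilon$, the theorem is trivial. Otherwise $a_\tau\ge\varepsilon/2$. By Lemma 2.1, another $\lceil\varepsilon^{-1}\log(2/(\varepsilon\mu_1))\rceil$ steps give $K\le1/a_\tau+\varepsilon/2$. Hence $1/K\ge\mu_*-\varepsilon$ from then on. ∎

## 4. Obstructions

### 4.1. Short Memory

In the first two examples,

$$
\widehat A=\operatorname{diag}(1,2,3,4)/5,\qquad n_c=2.
$$

The optimal two-grid factor is $2/5$. The invariant coarse space $\operatorname{span}(e_1,e_3)$ has factor $3/5$.

Near the latter space, use (2.3) with real $Y$, whose rows are indexed by $\{1,3\}$ and columns by $\{2,4\}$. It reads

$$
\begin{aligned}
Y_+&=Y+(\Lambda_1Y-Y\Lambda_2)\bigl(\Lambda_2+s(\widetilde D)\bigr)^{-1},\\
\widetilde D&=\Lambda_2+(I+Y'^TY)^{-1}Y'^T(\Lambda_1Y-Y\Lambda_2).
\end{aligned} \tag{4.1}
$$

Write $m_{ij}=m(\mu_i,\mu_j)$. The coordinate $Y_{32}$ is unstable, with $6/5\le m_{32}\le3/2$. The coordinates $x=(Y_{12},Y_{14},Y_{34})$ have multipliers in $(0,4/5]$. The local stable manifold is therefore a graph $Y_{32}=h(x)$. For small $Y$, the overlap with the optimal space is at least $|Y_{32}|/2$.

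**Proposition 4.1.** *There is a constant $c>0$ such that, for every $k$, some start with $a(P_0)\ge1/3$ and $\gamma\ge c2^{-k}$ converges to $\operatorname{span}(e_1,e_3)$ under the flow with orthogonal duals.*

Thus the logarithmic dependence on $1/\gamma$ in Theorem 3.2 cannot be improved.

*Proof.* The functions $s$ are bounded uniformly in $k$ on a complex neighborhood of $[2/5,4/5]$. Hence the maps (4.1) have uniformly bounded derivatives near zero. The stable manifold theorem gives $h$ on a cube $\|x\|_\infty\le r$, with $|h|\le r$ and with $r$ independent of $k$. For small $r$, the graph is forward invariant and all its points have $a\ge1/3$.

Consider the point $x=(r,r,r)$, $Y_{32}=0$. There,

$$
\widetilde D_{42}=(\mu_1-\mu_2)r^2+O(r^4),
$$

and the eigenvalues $d_1,d_2$ of $\widetilde D$ are close to $2/5$ and $4/5$. Since $\widetilde D$ has order two, equation (4.1) gives

$$
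(Y_+)_{32}=\frac{(\mu_4-\mu_3)\,r\,s[d_1,d_2]\,\widetilde D_{42}}{\det(\Lambda_2+s(\widetilde D))},
$$

where $s[\cdot,\cdot]$ denotes a divided difference. From $1/s(t)=\sum_{j=1}^k(1-t)^{-j}$, we get $s(d_2)\le s(d_1)/2$ and $s(d_1)\ge2^{-k-1}$. Thus $|(Y_+)_{32}|\ge c'2^{-k}$.

The point $(x,h(x))$ is mapped to another point $(x',h(x'))$ of the graph. Uniform Lipschitz continuity gives

$$
c'2^{-k}\le|h(x')|+O(|h(x)|).
$$

One of these two points has the required overlap. ∎

### 4.2. Stationary

Theorem 3.1 fails for stationary duals, even with the canonical start proposed in [1].

**Proposition 4.2.** *For every $k\ge1$, there is a nonempty open set of real symmetric matrices of order four satisfying (H) with the following property. The canonical start with $n_c=2$ has $a(P_0)>1/3$ and $\gamma>0$, but its flow with stationary duals is unbounded.*

*Proof.* We find an open escape region and then a start whose orbit enters it.

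In canonical coordinates, $P=\left[\begin{smallmatrix}I\\W\end{smallmatrix}\right]$ and

$$
W_+=W-\psi(\widehat A_{ff}-W\widehat A_{cf})
\bigl(\widehat A_{fc}+\widehat A_{ff}W-W\widehat A_{cc}-W\widehat A_{cf}W\bigr).
$$

If $\widehat A_{cf}$ is invertible, then $H=W\widehat A_{cf}$ satisfies

$$
H_+=H^{k+1}+O(1+\|H\|^k).
$$

Put $t=\operatorname{tr}H$, $N=H/t$, and $\Delta=\det N$. By Cayley–Hamilton, $N^2=N-\Delta I$. For bounded $N$, small $|\Delta|$, and large positive $t$, we obtain

$$
t_+\ge t^{k+1}/2,\qquad N_+=N+O(|\Delta|+1/t),\qquad \Delta_+=O(\Delta^2+1/t).
$$

The increments of $N$ have a small sum, so these conditions persist and $t\to\infty$. This gives an escape region that is open in $(W,\widehat A)$.

Now use (4.1), treating $Y'$ as a parameter. On $Y_{32}=0$,

$$
(Y_+)_{32}=g\,Y'_{14}Y_{12}Y_{34}+O_4,
$$

where $O_4$ denotes terms of total order at least four in $(Y,Y')$, and

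$$
g=-(\mu_3-\mu_4)(\mu_1-\mu_2)\,s[\mu_2,\mu_4]\,\psi(\mu_2)\psi(\mu_4)\ne0.
$$

The stable manifold depends smoothly on $Y'$. Comparing Taylor coefficients in its invariance equation gives

$$
h(x;Y')=\frac{g}{m_{12}m_{34}-m_{32}}\,Y'_{14}Y_{12}Y_{34}+O_4.
$$

Take $Y'=Y_0$, with $x=(r,r,r)$ and $(Y_0)_{32}=b$. For small $r$, the function $b-h(x;Y_0)$ has a simple increasing zero at some $b_*\ne0$ of order $r^3$. The corresponding $\widehat A_{cf}$ is invertible, because $\det(\Lambda_1Y_0-Y_0\Lambda_2)$ is of order $r^2$.

The line $x=0$ is invariant under (4.1) and contains the local unstable manifold. On it, $\widetilde D$ has eigenvalues $\mu_4$ and

$$
d=\mu_2+(\mu_3-\mu_2)\frac{bY_{32}}{1+bY_{32}},
\qquad\text{with}\qquad
d_+=d+(d-\mu_2)(\mu_3-d)\psi(d).
$$

On the branch $-1<bY_{32}<0$ we have $d<\mu_2$ and $\psi(d)\ge1$, so $d\to-\infty$. The coarse spaces on this branch contain $e_1$ and lie in $e_4^\perp$. They therefore lie on an affine line with rank-one direction in the coordinate $W$. Along the orbit, $t\to+\infty$ and $N$ tends to a rank-one matrix. Every orbit on this branch thus enters the escape region.

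Let $b\to b_*$ from the side nearer zero. The start then lies on the side of the stable manifold containing this branch. Locally, $Y_{32}-h(x;Y')$ keeps its sign and grows geometrically, while $x$ contracts. The points at which these orbits leave a fixed small neighborhood therefore accumulate on the branch. By continuity, one of the orbits enters the escape region.

An orthogonal change of basis makes its start canonical. Entry into the escape region takes finitely many steps, so it persists under small changes of $\widehat A$. So do $a(P_0)>1/3$ and $\gamma>0$. ∎

### 4.3. Nonsymmetric

For nonsymmetric relaxation, the optimal space in [1] belongs to the eigenvalues of $T$ of largest modulus. The multipliers (2.4) need not respect that ordering.

**Proposition 4.3.** *Let $J$ be the cyclic shift of order four, and take*

$$
T=\tfrac3{10}I+\tfrac4{10}J+\tfrac2{10}J^2,\qquad n_c=3.
$$

*For every $k$, with orthogonal duals or any fixed stationary dual, the starts converging to the optimal space form a null set.*

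*Proof.* The eigenvalues of $T$ are $0.9$, $0.1\pm0.4i$, and $0.1$. The optimal space omits the last one. By (2.4), its multipliers are

$$
1-0.8\,\psi(0.9),\qquad 1\pm0.4i\,\psi(0.9).
$$

Since $1\le\psi(0.9)<10/9$, none vanishes, and the last two have modulus greater than one. The update is real analytic, so the null-set argument of Theorem 3.1 applies. For a stationary dual, convergence is understood in its affine coordinate chart. ∎

Here $\widehat A$ is a normal, strictly diagonally dominant M-matrix.

## 5. Conclusions

For self-adjoint relaxation with spectrum in $[0,1)$, the flow with orthogonal duals finds optimal interpolation from almost every start, whatever the memory length. Memory determines which starts carry a guarantee. At a fixed compatible-relaxation rate, memory logarithmic in the inverse overlap is sufficient and, in the worst case, necessary. With this much memory, the flow with stationary duals also attains the optimal factor. For a random start and orthogonal duals, fixed memory satisfying (3.6) gives a polynomial bound on the number of steps.

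Two limitations remain. We have not proved a polynomial bound for the intermediate memory lengths excluded by (3.6). Our bounds also count exact flow steps, and do not control the sparsity of the prolongations or the cost of forming them.
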